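# RPDA: Double Auctions That Resist Multi-Round Inference Attacks in Thick Crowd Sensing Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an inference attack on a crowd sensing auction, a player varies his bids over many rounds and compares the outcomes. We ask how thick a market run by a trusted platform must be to withstand this attack on a single $(\epsilon,\delta)$ privacy budget. Values lie in $[0,1]$. With high probability, every round must be feasible, budget balanced, and competitive with any allocation in gains from trade. It may lose an $\alpha$ fraction of that allocation's gross value, an additive $s$, and a further $s$ for each task type of which the allocation supplies fewer than $s$ units. Suppose that a player's secret has $b$ bits and the attacker sees $k$ individual outcomes. Up to factors polynomial in $1/\alpha$ and in the logarithms of the other parameters, we achieve $s=\sqrt b/\epsilon$ for arbitrary combinatorial markets and unlimited $k$. That scheme is approximately truthful, and its cost is polynomial in $2^b$. When each requestor wants one bundle and each worker offers one task per round, an exactly truthful scheme achieves $s=\sqrt k/\epsilon$ for unlimited $b$. For small $\alpha$ and $\delta$, we prove a matching lower bound of order $\sqrt{\min\{b,k\}}/\epsilon$ in the latter markets. The numbers of rounds and task types enter only through logarithms.**

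## I. Introduction

A mobile crowd sensing (MCS) platform buys sensing effort from workers and sells the readings to requestors. The same people return round after round, and their bids reflect costs and budgets that they would like to hide. Jin, Li, Guo and Yang [1] proposed the double auction DPDA to stop *inference attacks*, in which a player changes his own bid across rounds and learns about others from the results.

Their privacy theorem stops short of this goal in two ways. It covers prices, although a player also sees whether he trades. It also covers one round, although the attack takes many. Joint differential privacy closes the first gap at a known price. With $m$ resource types, a supply of about $\sqrt m/\epsilon$ per type is necessary and sufficient in general [8]. Closing the second gap by composition over $T$ rounds raises this to $\sqrt{mT}/\epsilon$. In MCS a task type is a location and a sensor, so both $m$ and $T$ are large.

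We show that the cost is governed by two other quantities: the length $b$ of the victim's secret, and the number $k$ of outcomes that the attacker sees. Our repeated private double auction (RPDA) has one pricing rule for each. We measure cost by the *thickness* $s$ of Definition 2, which is roughly the volume above which a task type causes no additive loss. Here $\tilde O$ hides polynomials in $1/\alpha$ and in logarithms of the other parameters. We prove the following.

- **Short secrets.** For arbitrary menus of bundles on both sides, *model pricing* has thickness $\tilde O(\sqrt b/\epsilon)$, even if all other players collude in all rounds. A misreport multiplies expected utility by at most $e^\epsilon$, up to an additive $\delta mT$. In the setting of [1], the secret is one bid from a finite price set, so the thickness is polylogarithmic in $m$ and $T$.
- **Few observations.** For single-bundle requestors and single-task workers, *panel pricing* has thickness $\tilde O(\sqrt k/\epsilon)$ and is exactly truthful. Bids and bundles may both be secret and may change arbitrarily.
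- **Optimality.** Thickness $\Omega(\sqrt{\min\{b,k\}}/\epsilon)$ is necessary in these restricted markets, for small $\alpha$ and $\delta$. One attacker over many rounds forces this bound, and so does a coalition in one round.

Both rules are always individually rational. They are feasible and budget balanced except with probability $\delta$.

Section II discusses earlier work. Section III gives the model and the lower bound. Sections IV and V describe and analyze RPDA. Section VI compares the bounds, and Section VII concludes.

## II. Related Work

Private MCS auctions [1]–[3] build on the exponential mechanism [4] and analyze one round. Joint differential privacy [5] also protects allocations. It has been achieved for matchings [6], convex programs [7], packing [8] and single-good call auctions [9], usually by deriving each outcome from a private signal shared by all players [6]. Marginal privacy [10] protects against one observer and was introduced for barter exchange. Our definition interpolates between these two notions and extends them over time.

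Model pricing builds on private multiplicative weights [11]. Ghazi et al. [12] obtained relative error with polylogarithmic additive error for a query family fixed in advance. Our queries depend on the attacker's moves, so we prove the online variant that we need. We borrow from [12] the idea of resolving a constant fraction of the data per stage. Charging privacy only to the individuals in a failed test is due to [13] and [14].

Panel pricing follows subsample-and-aggregate [15], with a separate aggregation for each player as in private prediction [16]. Its analysis uses the connection between stability and generalization [17]. Kesselheim et al. [18] showed that samples can guide packing with capacities logarithmic in $m$. Pricing from a sample and random power-of-two prices are standard [19], and sampling was applied to multi-good double auctions in [20]. Our lower bound uses the fingerprinting method [21], [22].

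## III. System Model and Problem Statement

There are $n\ge2$ players, $m$ task types and $T$ rounds. A *bundle* is a vector $x\in\{0,1\}^m$, and units of one type are interchangeable. On entry, player $i$ reports a secret $\theta_i\in\Theta$ to the trusted platform, where $|\Theta|=2^b$. Each round proceeds as follows.

- A public *context* says who is present. It maps each present player and each possible secret to a finite menu of bundles. A requestor's bundles have values $v(x)\in[0,1]$, and a worker's have costs $c(x)\ge0$. The empty bundle is always listed, with value or cost $0$.
- The platform gives each player an *outcome*, consisting of a bundle and a price. Each player sees only his own outcome.

Utilities are quasilinear. A requestor values an unlisted bundle as its best listed subset, and a worker cannot perform an unlisted bundle. A market is *simple* if each menu has at most one nonempty bundle and each worker's bundle is a single task.

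In the setting of [1], the secret is a bid from a set $\Gamma$, so $b=\lceil\log_2|\Gamma|\rceil$. Locations and travel budgets belong to the context, and values are rescaled by the largest bundle size. A player who wants to submit a new secret enters again and counts again in $n$. At the other extreme, $b=\infty$ lets one secret contain a player's whole sequence of bids and bundles.

### A. Problem Formulation

A round is *feasible* if supply covers demand for every type. It is *budget balanced* if charges cover payments. Its *gains from trade* (GFT) are total value minus total cost. Optimal GFT is also the optimum of the revenue program in [1] when prices may be any individually rational ones. Our guarantees concern GFT, and not the platform's share of it.

A *benchmark* $z$ gives each player a lottery over his menu, such that expected demand $X_g(z)$ is at most expected supply $Y_g(z)$ for each type $g$. Let $V(z)$ and $C(z)$ be its expected value and cost. Let $\mathrm{thin}(z)$ be the number of types with $Y_g(z)<s$. We want

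$$\mathrm{GFT}\ \ge\ (1-\alpha)V(z)-C(z)-s\,(1+\mathrm{thin}(z))\qquad\text{for every }z.\tag{1}$$

### B. Objectives and Assumptions

Throughout, $\alpha,\epsilon,\delta\in(0,1]$ and $b,k\ge1$.

**Definition 1.** ***Privacy against $k$ observations.*** *Fix a victim. An adversary chooses the contexts and the secrets of the other entering players, as functions of his view so far. At most $k$ times, he inspects the outcome of one other player in one completed round. A scheme is $(\epsilon,\delta)$-private against $k$ observations if, for every victim, adversary, pair of victim secrets $\theta,\theta'$ and set $\mathcal O$ of views,*

$$\Pr\nolimits_\theta[\mathcal O]\le e^\epsilon\Pr\nolimits_{\theta'}[\mathcal O]+\delta .$$

The case $k=\infty$ is joint privacy over the whole horizon. The case $k=T=1$ is marginal privacy.

**Definition 2.** ***Thickness.*** *A scheme has thickness $s$ if, under truthful reports, with probability at least $1-\delta$ every round is feasible, is budget balanced and satisfies (1). The inputs may depend on all earlier outcomes.*

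**Theorem 1.** *Let $r=\min\{b,k\}<\infty$, $\alpha\le1/100$ and $\delta\le\epsilon/(100\sqrt r)$. Put $N=\lfloor\sqrt r/(25\epsilon)\rfloor$. Every scheme that is $(\epsilon,\delta)$-private against $k$ observations has thickness at least $N/200$. This holds on each of two families of simple markets:*

*(i) $2N$ players, one type and $r$ rounds, with one observed player;*

*(ii) at most $3rN$ players, $r$ types and one round, with $r$ observed players.*

*Proof:* Suppose $N\ge1$ and $s<N/200$. Draw $\mu_1,\dots,\mu_r$ uniformly from $[0,1]$. Give $N$ victims independent secret bits $\theta_{jt}\sim\mathrm{Bernoulli}(\mu_t)$, and let $c_t=\sum_j\theta_{jt}$.

In family (i), the victims are workers with cost $1-\theta_{jt}$ in round $t$. There are $N$ requestors of value $1/2$. If $y_t$ of them are served, then $\mathrm{GFT}\le c_t/2-|y_t-c_t|/2$. So (1) gives $|y_t-c_t|\le\alpha N+4s$. The adversary watches one uniformly random requestor, and $O_t$ indicates whether that requestor is served in round $t$.

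In family (ii), victim $j$ requests the bundle $\theta_j$ at value $\|\theta_j\|_1/r$. Each type has $N$ workers of cost $0$ and $N$ single-task requestors of value $1/(2r)$. The optimum serves all victims and fills the remaining supply. Its value is at most $N$, and it has no thin type. If $y_t$ single-task requestors of type $t$ are rejected, the loss is at least $\sum_t|y_t-c_t|/(2r)$. So $\sum_t|y_t-c_t|\le2r(\alpha N+s)$. The adversary watches one random single-task requestor of each type, and $O_t$ indicates rejection.

In both families, $O_t$ has conditional mean $y_t/N$. Allowing for the failure probability, $\sum_tE|y_t-c_t|\le0.04\,rN$. Let $Z_j=\sum_tO_t(\theta_{jt}-\mu_t)$. The count $c_t$ is uniform on $\{0,\dots,N\}$, and $E[\mu_t\mid\theta]=(c_t+1)/(N+2)$. Hence

$$\sum_jEZ_j=\sum_tE\Big[\frac{y_t}N\cdot\frac{2c_t-N}{N+2}\Big]\ge\frac r6-0.04\,r>\frac r{12}.$$

Define $Z_j'$ in the same way, but run the scheme on an independent copy of $\theta_j$. Then $EZ_j'=0$ and $E|Z_j'|\le\sqrt r/2$. Applying privacy to the positive and negative parts gives

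$$EZ_j\le\tfrac12(e^\epsilon-e^{-\epsilon})E|Z_j'|+2\delta r\le1.02\,\epsilon\sqrt r .$$

The sum over $j$ is then at most $1.02\,r/25$, a contradiction. ■

## IV. RPDA Scheme Design

Let $r=b$ for model pricing and $r=k$ for panel pricing. Set

$$a=\frac\alpha{10},\qquad\Lambda=c_1\ln\frac{nmTr}{\alpha\epsilon\delta},\qquad\eta=\frac{a^2}{c_0\Lambda},\qquad\nu=1+25\eta .$$

Here $c_0$ is a large constant, and $c_1$ is large in terms of $c_0$. Constants in $O(\cdot)$ depend on neither. Each pricing rule defines an error level $\Delta$, and its thickness will be $s=12\Delta/(a\eta)$.

For type prices $p\ge0$, write $\langle p\rangle=1+\|p\|_1$. The *surplus* of a requestor is $\max_x[v(x)-(1+a)p\cdot x]$, and that of a worker is $\max_x[p\cdot x-c(x)]$. Each lies in $[0,\langle p\rangle]$. Let $U(p)$ be the total surplus.

### A. Settlement

A pricing rule produces provisional outcomes and declares the round open or closed. Nobody trades in a closed round.

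In an open round, each requestor independently faces a surcharge with probability $a^2$. The surcharge is $2^{-j}$, with $j$ uniform on $\{1,\dots,J\}$ and $J=\lceil\log_2n\rceil$. He pays it if his provisional utility covers it, and otherwise he does not trade. All other provisional outcomes become final. The surcharge pays for the spare supply that privacy requires.

### B. Model Pricing

The platform keeps a synthetic market across rounds. It prices that market exactly, and corrects it when a private test shows that it mispredicts the real one.

Let $\mathcal X=[n]\times\Theta$, and call $(i,\theta_i)$ a *true pair*. Set

$$L=\lfloor\log_2n\rfloor+1,\quad B=\Big\lceil\frac{16\ln|\mathcal X|}{\eta^2}\Big\rceil,\quad\epsilon_1=\frac{\epsilon}{16\Lambda\sqrt{BL}},\quad\Delta_1=\frac{2\Lambda}{\epsilon_1},\quad\Delta=4L\Delta_1+2 .$$

Each pair starts in tier $1$, with counter $0$ and weight $h=1/|\mathcal X|$.

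**Algorithm 1** Check($Q$), for $Q\subseteq\mathcal X$. For each tier $\ell\le L$ and sign $\chi=\pm1$:

1. Among the pairs of $Q$ in tier $\ell$, let $N$ be the number of true pairs and $H$ the total weight of all pairs.
2. *Fire* at random, with log-odds $\epsilon_1(\chi(N-H)-\eta H-\Delta_1)$.
3. On firing, multiply the weights of these pairs by $e^{\chi\eta/2}$, increment their counters, and end the check. A pair whose counter reaches $B$ moves to the next tier with its initial counter and weight. Beyond tier $L$ its weight is $0$.

To check a function $q:\mathcal X\to[0,1]$, check for each $j=0,\dots,B$ the set of pairs at which the binary digit of $q$ with value $2^{-j}$ is $1$. After $nBL$ firings, the platform closes permanently.

**Algorithm 2** Model Pricing

1. Choose lotteries for all pairs of present players, and $w\in\mathbb R^m_{\ge0}$, to solve the linear program
$$\max\ \frac\nu{1+a}\hat V-\hat C-\sum_gw_g\qquad\text{s.t.}\quad\nu\hat D_g+7\Delta\le\hat S_g+w_g\quad\forall g .$$
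Here $\hat V,\hat C,\hat D_g,\hat S_g$ are the $h$-weighted expected value, cost, demand and supply. Let $p\in[0,1]^m$ be an optimal dual solution. Give each pair of weight $0$ any surplus-maximizing bundle.
2. Check $2m+1$ functions of a pair: its probability of demanding each $g$, its probability of supplying each $g$, and its surplus divided by $\langle p\rangle$. They are zero for absent players. If a test fires, return to step 1.
3. Open the round if the $h$-weighted surplus is at least $3\Delta\langle p\rangle/\eta$.
4. Draw each player's bundle $x$ independently from the lottery of his reported pair. A requestor is charged $(1+a)p\cdot x$, and a worker is paid $p\cdot x$.

By complementary slackness, every lottery is supported on surplus-maximizing bundles. At most $T+nBL$ programs are solved. Each has size polynomial in $n$, $m$, $2^b$ and the menu length.

### C. Panel Pricing

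This rule applies to simple markets and keeps no state, so players may report round by round. Player $i$ has bundle $x_i$ and value $v_i$ or cost $c_i$. Players with nothing to trade are ignored. Set

$$\tau=\eta/\Lambda,\qquad\zeta=\eta\tau,\qquad\sigma=\eta^{-4}\tau^{-2},\qquad\epsilon_0=\epsilon/(8\sqrt{k\Lambda}).$$

Let $\mathcal G$ be the grid $1/n,\ e^\zeta/n,\ e^{2\zeta}/n,\dots$, ending at its first point above $2m$. Set

$$K=\big\lceil4|\mathcal G|\Lambda^2/(\eta^4\epsilon_0)\big\rceil,\qquad\rho=\eta/K,\qquad\Delta=\sigma\Lambda/\rho .$$

A *quote* $P$ becomes an offer through an independent exponential variable $\omega_i$ of mean $\tau$. A requestor is offered the price $(1+a)e^{-\omega_i}P$, and a worker is offered $e^{\omega_i}P$. They accept with respective probabilities

$$f_i(P)=\min\Big\{1,\Big(\frac{v_i}{(1+a)P}\Big)^{1/\tau}\Big\}\qquad\text{and}\qquad f_i(P)=\min\Big\{1,\Big(\frac P{c_i}\Big)^{1/\tau}\Big\}.$$

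Changing $P$ by a factor $e^u$ changes $f_i$ by a factor at most $e^{|u|/\tau}$. Let $\psi_i$ be a convex function with derivative $-\nu f_i$ for a requestor and $f_i$ for a worker. For a set $\mathcal P$ of players, let $p(\mathcal P)$ be the unique minimizer over $[1/n,2]^m$ of

$$\Psi_{\mathcal P}(p)=\sum_{i\in\mathcal P}\psi_i(p\cdot x_i)+\sigma\sum_gp_g(\ln p_g-3).$$

**Algorithm 3** Panel Pricing

1. Draw panels $\mathcal P_0,\dots,\mathcal P_K$. Each player independently joins $\mathcal P_0$ with probability $\eta$ and each other panel with probability $\rho$. Panel members do not trade. If anyone joins more than $\Lambda$ panels, close the round and stop.
2. Open the round if $\min_{p\in[0,2]^m}U_0(p)/\langle p\rangle+\mathrm{Lap}(1/\epsilon_0)\ge4\Delta$. Here $U_0$ is the surplus of $\mathcal P_0$.
3. For each remaining player $i$ and each $y\in\mathcal G$, count the $l\ge1$ with $p(\mathcal P_l)\cdot x_i\le y$. Add independent $\mathrm{Lap}(|\mathcal G|\Lambda/\epsilon_0)$ noise to each count.
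4. His quote $o_i$ is the least $y$ whose noisy count reaches $(1-2\eta^2)K$ if he is a requestor, or $2\eta K$ if he is a worker. If there is no such $y$, he receives no offer.
5. He provisionally trades if the resulting offer gives him nonnegative utility.

Thus requestors are quoted a high quantile of the panels' prices, and workers a low one. Each player learns one noisy number in place of a price vector.

## V. Analysis

**Theorem 2.** *Model pricing is $(\epsilon,\delta)$-private against any number of observations. In simple markets, panel pricing is $(\epsilon,\delta)$-private against $k$ observations, for secrets of any length.*

*Proof:* For model pricing, fix all coins except those of the tests. The adversary's view and the choice of the next test are then functions of the past test results. A test distinguishes $\theta$ from $\theta'$ only if it involves $(i,\theta)$ or $(i,\theta')$, where $i$ is the victim. At most $2BL$ such tests fire, because each firing increments the counter of one of these pairs.

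Consider such a test. Let $F$ indicate firing, and let $\pi$ be its probability under $\theta$. Under $\theta'$ the log-odds are lower by some $u$ with $|u|\le\epsilon_1$. The log-likelihood ratio of the result is

$$Z=uF+\ln\big(1+\pi(e^{-u}-1)\big).$$

Put $\lambda=2\Lambda/\epsilon$, $\kappa=4\lambda^2\epsilon_1^2=1/(16BL)$ and $t=\lambda u$, so that $|t|\le1/8$. Using $e^y\le1+y+y^2$ for $|y|\le1$,

$$\ln Ee^{\lambda Z-\kappa F}\le\pi\big[\lambda(e^{-u}-1)+e^{t-4t^2}-1\big]\le\pi\big[-3t^2+(t-4t^2)^2\big]\le0 .$$

The product of the factors $e^{\lambda Z-\kappa F}$ over these tests is therefore a supermartingale, and $Ee^{\lambda\sum Z}\le e^{1/8}$. Hence $\Pr[\sum Z>\epsilon]\le e^{1/8-2\Lambda}\le\delta$, which implies privacy.

For panel pricing, fix all coins except the Laplace noise. The victim changes the statistic in step 2 by at most $1$. He changes each count of another player by at most $\Lambda$. So the opening decision and every other player's quote are $\epsilon_0$-private, with independent noise. The view is determined by at most $2k$ of them, chosen adaptively. By advanced composition [23], it is $(\epsilon',\delta)$-private with

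$$\epsilon'=\epsilon_0\sqrt{4k\ln(1/\delta)}+2k\epsilon_0(e^{\epsilon_0}-1)\le\epsilon .\qquad\blacksquare$$

**Theorem 3.** *Under either rule, a truthful player has nonnegative utility in every round. Fix the contexts and the other reports. Under panel pricing, truthful reporting is optimal for every realization of the coins. Under model pricing, if the true secret gives expected total utility $u$, any other report gives at most $e^\epsilon u+\delta mT$.*

*Proof:* Individual rationality holds by construction.

Under panel pricing, a panel member receives nothing whatever he reports. Any other player affects neither the opening decision nor the panel prices. His bid only determines whether he accepts. A requestor who reports a superset of his bundle lowers his counts, so his quote can only rise. Any other false bundle is useless.

Under model pricing, let $G\in[0,mT]$ be the expected total utility from choosing optimally at the prices and surcharges of all open rounds, given the test results. Every report yields at most $G$ in conditional expectation, and the true report attains it. The test results are $(\epsilon,\delta)$-private by the proof of Theorem 2, which gives the bound. ■

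We now turn to thickness. We use the Chernoff bound in the following form. For $u\in(0,1]$, a sum of independent variables in $[0,1]$ with mean $\mu$ lies within $u\mu+3\Lambda/u$ of $\mu$, except with probability $2e^{-\Lambda}$. Below, we assume that each event of this failure order holds. By the choice of $c_1$, their total failure probability over all rounds is at most $\delta$.

Call a round *active* if the right side of (1) is positive for some $z$. Closing an inactive round meets all the requirements.

**Lemma 1.** *Give any set of players any lotteries, with expected totals $V,C,X,Y$. Their surplus at $p$ is at least $(1-2a)V-C+p\cdot(Y-(1-a)X)$. Consequently, for every benchmark $z$ and $p\in[0,2]^m$,*

$$U(p)\ge(1-2a)V(z)-C(z)+as\big(\langle p\rangle-1-2\,\mathrm{thin}(z)\big).\tag{2}$$

*In an active round, $U(p)\ge as\langle p\rangle$.*

*Proof:* A player's surplus is nonnegative and at least his expected utility from the lottery. Multiply the requestors' utilities by $(1-a)/(1+a)\in[1-2a,1]$ and sum. For (2), use $X\le Y$ and $p\cdot Y\ge s(\|p\|_1-2\,\mathrm{thin}(z))$. The last claim follows by taking a $z$ that makes the round active. ■

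From now on, $V,C,A,W$ denote the total value, cost, charges and payments of the provisional outcome.

**Lemma 2.** *Suppose that the provisional outcome of an open round is feasible. Suppose also that, for some $p\in[0,2]^m$ and some $0\le\mathcal E=O(\eta V+\Delta\langle p\rangle)$,*

$$U(p)\ge\Delta\langle p\rangle/\eta,\qquad V-C\ge U(p)-\mathcal E,\qquad(1+a)W\le A+\mathcal E.\tag{3}$$

*Then, with high probability, the final outcome is feasible, is budget balanced and satisfies (1).*

*Proof:* Settlement only removes requestors, so feasibility is preserved. The first two conditions give $U(p)\le2V$. Hence $\mathcal E=O(\eta V)$ and $\Lambda\le\Delta=O(\eta V)$. Since $C\le W$ and $A\le V$, the third condition gives

$$V-C\ge aV/2,\qquad A-W\ge aA/2-\mathcal E.$$

Removed requestors account for at most $2a^2V+O(\Lambda)$ of the value and $2a^2A+O(\Lambda)$ of the charges. A requestor with provisional utility $u$ pays an expected surcharge of at least $(a^2/J)(u-2^{-J})$. The platform's revenue is therefore at least

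$$\frac{aA}2-2a^2A+\frac{a^2}{2J}(V-A)-O(\eta V)\ \ge\ \frac{a^2}{2J}V-O(\eta V)\ \ge\ 0 .$$

Finally, $\mathrm{GFT}\ge(1-5a)(V-C)$ and $\mathcal E\le a(V-C)$. So $\mathrm{GFT}\ge(1-6a)U(p)$, and (1) follows from (2). ■

**Lemma 3.** *With high probability, model pricing never closes permanently, and every function $q$ that passes its check satisfies*

$$\Big|\sum_iq(i,\theta_i)-\sum_{\mathcal X}hq\Big|\le\eta\sum_{\mathcal X}hq+\Delta .$$

*Proof:* There are polynomially many tests in $n,m,T,b,1/\eta$. We may therefore assume that a test fires only if $\chi(N-H)\ge\eta H+1$, and always fires if $\chi(N-H)\ge\eta H+2\Delta_1$.

Define the *progress* of a firing as the increase in $\sum_{\rm true}\ln h-\sum_{\rm all}h$ caused by its multiplication step. This equals

$$\frac{\chi\eta}2N-(e^{\chi\eta/2}-1)H\ \ge\ \frac\eta2|N-H|-\frac{\eta^2}4H\ \ge\ \frac\eta4(|N-H|+1)\ \ge\ \frac{\eta^2}8(N+1).$$

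Suppose that $I_\ell$ true pairs ever enter tier $\ell$. Progress within the tier telescopes. The initial weights sum to at most $1$, and $\ln h-h\le-1$. So the total progress in the tier is at most $\max\{1,I_\ell\ln|\mathcal X|\}$.

Each true pair that leaves the tier has contributed $B$ to the sum of the $N$'s. Thus $I_{\ell+1}\le I_\ell/2$, and no true pair leaves tier $L$. Each tier also has at most $nB/2$ firings, so the platform never closes permanently.

For a set that passes, summing over tiers bounds its error by $\eta$ times its weight plus $2L\Delta_1$. Now sum over the binary digits of $q$. Both $n$ and the total weight are at most $2^B$, so the discarded digits add at most $2$. ■

**Theorem 4.** *In every market with $b<\infty$, model pricing has thickness $s=(\Lambda/\alpha)^{O(1)}\sqrt b/\epsilon$.*

*Proof:* By Lemma 3, an open round has $U(p)\ge\Delta\langle p\rangle/\eta$. An active round has $U(p)\ge12\Delta\langle p\rangle/\eta$, so it opens.

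Lemma 3 and the Chernoff bound put the realized demand for $g$ within $3\eta\hat D_g+3\Delta$ of $\hat D_g$, and likewise for supply. If $p_g<1$, then $w_g=0$ and $\hat S_g\ge\nu\hat D_g+7\Delta$, so supply covers demand. If $p_g=1$, no requestor demands $g$. The provisional outcome is thus feasible.

If $p_g>0$, then $\hat S_g\le\nu\hat D_g+7\Delta$. Multiplying by $p_g$ and summing gives $(1+a)W\le A+O(\eta A+\Delta\langle p\rangle)$. Every player receives exactly his surplus, so $V-C=U(p)+A-W$. Hence (3) holds, and Lemma 2 applies. ■

For panel pricing, the difficulty is that a panel is too small to estimate all $m$ prices accurately. We will show that it need not do so.

Fix a round, and let $\mathcal P$ be a random panel of rate $\rho$. Write $p=p(\mathcal P)$, $P_i=p\cdot x_i$ and $\bar p=Ep$. Let $D_g$ and $S_g$ be the sums of $f_i(P_i)$ over the requestors and the workers in $\mathcal P$ whose bundles contain $g$. The optimality conditions give

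$$p_g<2\ \Rightarrow\ S_g\ge\nu D_g+\sigma,\qquad\qquad p_g>1/n\ \Rightarrow\ S_g\le\nu D_g+\sigma\Lambda .\tag{4}$$

**Lemma 4.** *Adding a player to a panel changes the price of his own bundle by a factor at most $e^{2/\sigma}$.*

*Proof:* Let $p,p'$ be the two minimizers, and let $P,P'$ be the prices of his bundle. Add the two first-order optimality inequalities. Convexity of the other $\psi_j$ and the bound $|\psi_i'|\le2$ give

$$2|P'-P|\ \ge\ \sigma\sum_g(p_g'-p_g)\ln\frac{p_g'}{p_g}\ \ge\ \sigma(P'-P)\ln\frac{P'}P .$$

The last step drops the types outside the bundle and applies the log-sum inequality. ■

Let $P_i^+=p(\mathcal P\cup\{i\})\cdot x_i$. For any function $\phi$,

$$E\big[\mathbf 1\{i\in\mathcal P\}\,\phi(P_i)\big]=\rho\,E\phi(P_i^+).\tag{5}$$

By Lemma 4, $P_i^+$ and $f_i(P_i^+)$ are within a factor $e^{2/(\sigma\tau)}$ of $P_i$ and $f_i(P_i)$.

Put $\bar f_i=Ef_i(P_i)$. Let $\bar V=\sum v_i\bar f_i$ over requestors and $\bar C=\sum c_i\bar f_i$ over workers. Let $M_R$ and $M_W$ be the sums of $E[f_i(P_i)P_i]$ over the two sides, and let $M=M_R+M_W$. Finally, put $Z_i=|\mathrm{Cov}(f_i(P_i),P_i)|$. The next lemma says that panels are efficient on average and largely agree about who should trade.

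**Lemma 5.** *(a) $M=O(\bar V+\Delta\langle\bar p\rangle)$, $\bar C=O(M+1)$, and $\bar V-\bar C\ge U(\bar p)-O(\eta M+\Delta\langle\bar p\rangle)$.*

*(b) $\sum_iZ_i=O(M/(\sigma\tau))$.*

*Proof:* (a) By (4), $\sum_gp_gS_g\le\nu\sum_gp_gD_g+\sigma\Lambda\|p\|_1+|\mathcal P|/n$. Taking expectations and using (5),

$$M_W\le(1+O(\eta))M_R+O(\Delta\langle\bar p\rangle).$$

Let $u_i(P)$ be $v_i-(1+a)P$ for a requestor and $P-c_i$ for a worker. Then

$$f_i(P_i)u_i(P_i)\ge u_i(P_i)^+-2\eta f_i(P_i)P_i-O(e^{-\Lambda}).$$

Indeed, $f_i=1$ when $u_i\ge0$. When $u_i<0$, either its two terms are within a factor $e^\eta$, or $f_i|u_i|=O(e^{-\eta/\tau})$. Sum over each side, take expectations and apply Jensen's inequality. With $U_R,U_W\ge0$ the surpluses of the two sides,

$$\bar V-(1+a)M_R\ge U_R(\bar p)-2\eta M_R-1,\qquad M_W-\bar C\ge U_W(\bar p)-2\eta M_W-1 .$$

Together with the bound on $M_W$, these prove (a).

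(b) Since $\bar p$ lies in the price box, $\nabla\Psi_{\mathcal P}(p)\cdot(p-\bar p)\le0$. The regularizer contributes $\sigma\sum_g\mathrm{Cov}(\ln p_g,p_g)\ge0$ to the expectation. So (5) gives

$$\sum_iE\big[\psi_i'(P_i^+)(P_i^+-EP_i)\big]\le0 .$$

Replacing $P_i^+$ by $P_i$ makes the $i$-th term at least $Z_i$. It changes that term by at most

$$O\Big(\frac1{\sigma\tau}\Big)E\big[f_i(P_i)(P_i+EP_i)\big]\le O\Big(\frac1{\sigma\tau}\Big)\big(2E[f_i(P_i)P_i]+Z_i\big).$$

Sum over $i$ and rearrange. ■

**Theorem 5.** *In simple markets with $k<\infty$, panel pricing has thickness $s=(\Lambda/\alpha)^{O(1)}\sqrt k/\epsilon$.*

*Proof:* We verify the hypotheses of Lemma 2 at $\bar p$. We may assume that nobody joins more than $\Lambda$ panels, that every $\omega_i\le\eta$, and that the noise in step 2 has magnitude at most $\Delta$.

*Opening.* Apply the Chernoff bound to $U_0(p)/\langle p\rangle$ at the minimizer of $U(p)/\langle p\rangle$. It shows that an open round has $U(p)\ge\Delta\langle p\rangle/\eta$ for all $p\in[0,2]^m$.

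Conversely, let $z$ make the round active. Apply the Chernoff bound to the $2m+2$ totals of $z$ restricted to $\mathcal P_0$. Since $C(z)\le V(z)$, Lemma 1 gives, for all $p\in[0,2]^m$,

$$U_0(p)\ge\eta\Big[(1-3a)V(z)-C(z)+\frac a2\,p\cdot Y(z)\Big]-\frac{6\Lambda}\eta\langle p\rangle\ge5\Delta\langle p\rangle .$$

So an active round opens.

*Quotes.* By Hoeffding's inequality and the Laplace tail, each noisy count divided by $K$ is within $\eta^2$ of $\Pr[P_i\le y]$. Let $\beta_i$ be the player's level in step 4, namely $1-2\eta^2$ or $2\eta$. Let $o_i^\pm$ be the least grid point $y$ with $\Pr[P_i\le y]\ge\beta_i\pm\eta^2$. Then $o_i^-\le o_i\le o_i^+$.

These bounds are deterministic. Acceptance at them and panel membership are independent across players, so the Chernoff bound applies to them. Each player stays outside the panels with probability at least $1-2\eta$.

Workers of type $g$ share the same bounds $o_g^\pm$. Put $\ell_g=e^{-\zeta}o_g^+$. For requestors $i$ and types $g$,

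$$\Pr[P_i>o_i^-]\le3\eta^2,\quad\Pr[P_i>e^{-\zeta}o_i^+]\ge\eta^2,\quad\Pr[p_g\le o_g^-]\ge\eta,\quad\Pr[p_g\le\ell_g]\le3\eta.\tag{6}$$

Write $\Sigma_g(y)$ for the sum of $f_i(y)$ over all workers of type $g$.

*Feasibility.* Fix $g$. If $\Pr[p_g=2]>3\eta^2$, every requestor who wants $g$ has $o_i^-\ge2$ and declines.

Otherwise, let $d$ be the sum of $f_i(o_i^-)$ over these requestors. Consider the part of this sum due to members of $\mathcal P$ with $P_i>e^{2/\sigma}o_i^-$. By (5), (6) and Lemma 4, its expectation is at most $3\eta^2\rho d$. By Markov's inequality, it is at most $12\eta\rho d$ with probability at least $1-\eta/4$.

Since $\Pr[p_g\le o_g^-]\ge\eta$, some panel satisfies this bound together with $p_g\le o_g^-$, $p_g<2$ and the two relevant Chernoff bounds. For that panel,

$$D_g\ge(1-14\eta)\rho d-3\Lambda/\eta,\qquad S_g\le(1+\eta)\rho\,\Sigma_g(o_g^-)+3\Lambda/\eta .$$

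Then (4) yields the deterministic inequality

$$\Sigma_g(o_g^-)\ge(1+9\eta)d+\sigma/(2\rho).$$

Realized demand is at most $(1+\eta)d+3\Lambda/\eta$. Realized supply is at least $(1-3\eta)\Sigma_g(o_g^-)-3\Lambda/\eta$, which is larger.

*Gains from trade.* For a requestor $i$, put $q=e^{-2\zeta}o_i^+$, and let $P_i'$ be an independent copy of $P_i$. Restricting to $P_i\le q$ and $P_i'>e^\zeta q$ gives

$$2Z_i=E\big[|f_i(P_i)-f_i(P_i')|\,|P_i-P_i'|\big]\ge\eta^2\zeta q\,\big(\bar f_i-f_i(q)\big).$$

We have $f_i(q)\le e^{2\eta}f_i(o_i^+)$. Moreover, $\bar f_i>f_i(q)$ implies $f_i(q)<1$, and hence $v_i<(1+a)q$. By Lemma 5(b), summing over requestors,

$$\sum_i\big(\bar f_i-e^{2\eta}f_i(o_i^+)\big)^+\max\{o_i^+,v_i\}=O\Big(\frac M{\eta^3\tau^2\sigma}\Big)=O(\eta M).\tag{7}$$

A requestor who accepts at $o_i^+$ also accepts at $o_i$. So (7) and the Chernoff bound give

$$V\ge(1-O(\eta))\bar V-O(\eta M+\Delta).$$

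With Lemma 5(a), this shows that $\bar V$ and $M$ are both $O(V+\Delta\langle\bar p\rangle)$.

For a worker, (6) gives $f_i(o_g^+)\le e^\eta\bar f_i/(1-3\eta)$. A worker who accepts has cost at most $3$. Hence $C\le(1+O(\eta))\bar C+O(\Delta)$. Lemma 5(a) now gives the second condition in (3).

*Budget.* By the Chernoff bound,

$$W\le(1+O(\eta))\sum_g\ell_g\Sigma_g(\ell_g)+O(\Delta).$$

Types with $\ell_g<1/n$ contribute at most $1$ to this sum. For any other type, with probability at least $1-4\eta$ we have both $p_g>\ell_g$ and $S_g\ge(1-\eta)\rho\,\Sigma_g(\ell_g)-3\Lambda/\eta$. Apply (4), take expectations and use (5). With $i$ ranging over requestors from here on,

$$\Sigma_g(\ell_g)\le(1+O(\eta))\sum_i\bar f_i\,x_{ig}+O(\Delta).$$

By (6), $\ell_g\le2\bar p_g$. Also, $E(\ell\cdot x_i-P_i)^+\le3\eta\,\ell\cdot x_i$, while $P_i\le o_i^-$ with probability at least $1/2$. It follows that $(1-6\eta)\,\ell\cdot x_i\le o_i^-$. Combining these bounds with (7),

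$$W\le(1+O(\eta))\sum_if_i(o_i^+)\,o_i^-+O(\eta M+\Delta\langle\bar p\rangle).$$

Terms with $o_i^->2$ contribute $O(ne^{-\Lambda})$ to this sum. The Chernoff bound for the remaining terms gives

$$A\ge(1+a)(1-O(\eta))\sum_if_i(o_i^+)\,o_i^--O(\Delta).$$

Since $A\le V$, the last two displays prove the third condition in (3). Lemma 2 completes the proof. ■

**Corollary 1.** *Fix $\alpha\le1/100$, and let $r=\min\{b,k\}<\infty$ and $\delta\le\epsilon/(100\sqrt r)$. Consider simple markets with $n,m,T$ large enough to contain either family of Theorem 1, with $N\ge1$. The least thickness of a scheme that is $(\epsilon,\delta)$-private against $k$ observations is $\sqrt r/\epsilon$, up to factors polylogarithmic in $nmTr/(\epsilon\delta)$.*

*Proof:* Use model pricing if $b\le k$ and panel pricing otherwise. Apply Theorems 1, 2, 4 and 5. ■

## VI. Evaluation

Our comparison is analytical, and we report no simulations. The table omits logarithmic factors and takes $\alpha$ to be constant.

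| Scheme | Market | Attacker sees | Volume per type |
|---|---|---|---|
| Huang and Zhu [8] | one-sided packing | all others, one round | $\sqrt m/\epsilon$ |
| [8] with composition | one-sided packing | all others, $T$ rounds | $\sqrt{mT}/\epsilon$ |
| Model pricing | two-sided, $b$-bit secrets | all others, $T$ rounds | $\sqrt b/\epsilon$ |
| Panel pricing | two-sided, simple | any $k$ outcomes | $\sqrt k/\epsilon$ |
| Lower bound | two-sided, simple | $k$ outcomes | $\sqrt{\min\{b,k\}}/\epsilon$ |

Packing with $0/1$ demands is the special case in which workers have zero cost. Our bounds are consistent with the $\sqrt m$ lower bound of [8], whose hard instance has $m$-bit secrets and a large joint view. Even in one round, Theorems 1(ii) and 5 separate two notions of privacy exponentially: joint privacy needs thickness of order $\sqrt m/\epsilon$, while marginal privacy needs only polylogarithmic dependence on $m$.

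Our dependence on $1/\alpha$ and on the logarithms is much worse than that of [8]. The bounds are asymptotic, and we do not claim that the constants are practical.

## VII. Conclusion

A sufficiently thick double auction can resist inference attacks over very many rounds on one privacy budget. In simple markets with constant $\alpha$, the thickness needed is the square root of the smaller of the secret length and the number of observations, divided by $\epsilon$, up to logarithmic factors. The bound for short secrets holds for arbitrary menus. Two questions remain open: whether the bound for few observations extends to workers with large bundles, and whether the bound for short secrets can be reached with exact truthfulness.
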